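\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gX}{\mathbf{X}}
\newcommand{\gx}{\mathbf{x}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nfix}{n_{\mathrm{fix}}}
\newcommand{\nseq}{n_{\mathrm{seq}}}

\begin{document}
\title{The cost of Sobol indices under sparsity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Gaussian regression with unit noise variance and $d$ independent
uniform inputs. The regression function has at most $s$ non-zero Hoeffding
terms, of arbitrary orders, a bounded fourth moment and a variance bounded
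below. No smoothness is assumed. We count the runs needed to estimate the vector
of Sobol indices to a fixed accuracy in $\ell^1$. The oracle inequality of Huet
and Taupin contains a smoothness term and a sparsity term $ds/n$. We show that
no design achieves the sparsity term alone. For designs fixed in advance, the
number of runs is $d^{(1/2+o(1))\log_2 s}$ when $s\to\infty$ and $d$ exceeds
every power of $\log s$. For sequential designs, $s^{2-o(1)}$ runs are necessary,
already with $d=s^{o(1)}$, and $s^{O(\log\log s)}d\log d$ runs suffice. The upper
bounds rest on a new inclusion--exclusion formula, which also bounds the M\"obius
function of every lattice with $s$ elements by $s^{O(\log\log s)}$. We do not
decide whether the sequential cost is polynomial, but we prove that this is
equivalent to the existence of inclusion--exclusion formulas of polynomial weight.

\medskip\noindent\textsc{R\'esum\'e.}
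Nous \'etudions le nombre d'\'evaluations bruit\'ees n\'ecessaires pour estimer
les indices de Sobol d'une fonction dont la d\'ecomposition de Hoeffding est
creuse, sous des conditions de moments et sans hypoth\`ese de r\'egularit\'e. Nous
minorons et majorons ce nombre pour les plans fix\'es \`a l'avance et pour les
plans s\'equentiels.
\end{abstract}
\maketitle

\section{Introduction}

Let us observe
\begin{equation}\label{model}
Y_i=m(\gX_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables and the
points $\gX_i\in[0,1]^d$ are chosen by the experimenter. Each observation is
called a run. Under the uniform distribution, the unknown function has a
Hoeffding decomposition $m=m_\emptyset+\sum_{v\neq\emptyset}m_v$, indexed by the
subsets $v$ of $[d]=\{1,\ldots,d\}$. Its Sobol indices~\cite{Sobol} are
$S_v=\Var(m_v)/\Var(m)$. We suppose that at most $s$ of them are non-zero, and we
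ask how many runs are needed to estimate them all.

Huet and Taupin~\cite{HT} estimate these indices, whatever their order, through a
metamodel $\widehat f$ in the ANOVA reproducing kernel Hilbert space of Durrande
et al.~\cite{Durrande}. For independent uniform $\gX_i$, and $m_v$ in prescribed
balls of the spaces $\mathcal H_v$, they state a bound on $\|\widehat f-m\|_2^2$
of order
\begin{equation}\label{HTrate}
\sum_{v:\,m_v\neq0}\nu_{n,v}^2+\frac{ds}{n},
\end{equation}
where $\nu_{n,v}$ is the critical rate of the ball of $\mathcal H_v$. This
follows the additive theory of Raskutti et al.~\cite{RWY}, and was carried over
to other error laws by Kamari et al.~\cite{KHT}. Such a bound controls all the
indices at once (see also Panin~\cite{Panin}), since orthogonality gives
\begin{equation}\label{plugin}
\sum_v\big|\,\|\widehat f_v\|_2^2-\|m_v\|_2^2\,\big|
\le\|\widehat f-m\|_2\,\big(\|\widehat f\|_2+\|m\|_2\big).
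\end{equation}

The first term of \eqref{HTrate} depends on the radii of the balls. These are
rarely known, and the algorithm of \cite{HT} leaves the constraint out. On the
other hand, pick-freeze designs estimate a variance component without any
smoothness. One may therefore hope that a well chosen design removes the first
term, so that about $ds$ runs give all the Sobol indices.

Let us review what is known in this direction. Owen~\cite{Owen} estimates one
component of order $k$ with about $2^{k/2}$ runs per Monte Carlo replicate, by
splitting the group into two halves. De Castro and Janon~\cite{DCJ} use sparsity
for first order indices. In general the variance components are the M\"obius
transform of the closed indices. Erginbas et al.~\cite{EKPR} recover an
$s$-sparse M\"obius transform of degree $k$ from $O(sk\log(d/k))$ adaptive
\emph{exact} evaluations, and Kang et al.~\cite{Kang} allow noise under further
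assumptions on the support. In model \eqref{model} a closed index is known only
to the precision that has been paid for, so the conditioning of the inversion
becomes the main issue.

This conditioning has been studied in combinatorics. Goaoc et al.~\cite{GMPST}
show that $d$ sets whose Venn diagram has $s$ regions admit an
inclusion--exclusion formula with $s^{O(\log^2d)}$ terms. They also show, with
projective spaces, that the sum of the absolute coefficients may have to be
$s^{2-o(1)}$. The partial identification method of Wigderson and
Yehudayoff~\cite{WY} gives $s^{O(\log s)}$ for this sum, which is the best
general bound that we know of. Lovett and Zhang~\cite{LZ} obtain
$s^{O(\log k)}$ when every region lies in at most $k$ sets. The largest value of
the M\"obius function of a lattice with $s$ elements is a related question,
recorded in the exercises of \cite[Chapter~3]{Stanley}.

\subsection*{Our contributions}
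We work under the moment conditions \eqref{class} and at a fixed accuracy. We
show that $ds$ runs are not enough, for any design and any estimator.

For designs fixed in advance, we determine the logarithm of the number of runs:
it is equivalent to $\frac12\log_2s\cdot\log d$ when $s\to\infty$ and
$\log d/\log\log s\to\infty$. For sequential designs, we prove that a single
index may require $s^{2-o(1)}$ runs with only $s^{o(1)}$ inputs, and that
$s^{O(\log\log s)}d\log d$ runs suffice for all the indices. The functions used
in these lower bounds are trigonometric polynomials. They belong to the spaces
of \cite{HT} built on the Brownian and Mat\'ern kernels.

Both upper bounds come from an improvement of the general bound $s^{O(\log s)}$
above to $s^{O(\log\log s)}$. A gap remains for sequential designs. We show that
their cost is polynomial in $(d,s)$ if and only if this combinatorial bound can
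be made polynomial.

Sections~\ref{setting} and~\ref{sens} introduce the framework. The results are
stated in Section~\ref{results} and the estimators are described in
Section~\ref{calc}. The proofs are outlined in Section~\ref{sketch} and given in
Section~\ref{proofs}.

\section{Sparse models and designs}\label{setting}

Let $d,s\ge2$. Norms $\|m\|_p$ and variances refer to the uniform distribution.
We consider the class
\begin{equation}\label{class}
\cM(d,s)=\Big\{m:\ \#\{v\neq\emptyset: m_v\neq0\}\le s,\quad
\|m\|_4\le4,\quad \Var(m)\ge\tfrac12\Big\}.
\end{equation}
A design is \emph{fixed} if $(\gX_1,\ldots,\gX_n)$, possibly random, is drawn
before any response is seen. Independent samples, Latin hypercubes and
pick-freeze schemes are of this kind. A design is \emph{sequential} if $\gX_i$
may also depend on $Y_1,\ldots,Y_{i-1}$.

For $0<\rho<1$, let $\nfix=\nfix(d,s,\rho)$ be the smallest $n\ge1$ for which
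some fixed design and some estimator satisfy
\begin{equation}\label{goal}
\inf_{m\in\cM(d,s)}\mathbb P_m\Big(\sum_{v\neq\emptyset}
|\widehat S_v-S_v|\le\rho\Big)\ge\frac34 .
\end{equation}
We define $\nseq$ in the same way with sequential designs.

\section{Sensitivity analysis}\label{sens}

\subsection{Variance components as a measure on the cube}
Set $V_v=\|m_v\|_2^2$, including for $v=\emptyset$. We represent the group $v$ by
the point $y\in\{0,1\}^d$ such that $v=\{a:y_a=0\}$. Then $V$ is a positive
measure on $\{0,1\}^d$ with at most $s+1$ atoms. For $T\subseteq[d]$ write
$y^T=\prod_{a\in T}y_a$. The moments of $V$ are
\[
M(T)=\int y^T\,dV=\sum_{v\cap T=\emptyset}V_v .
\]
Let $\gX,\gX'$ be independent and uniform, and let $\gX^T$ be $\gX$ with its
coordinates in $T$ replaced by those of $\gX'$. For disjoint $T_1,T_2$, the
pick-freeze identity~\cite{Sobol,Owen} reads
\begin{equation}\label{pf}
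\E\big[m(\gX^{T_1})\,m(\gX^{T_2})\big]=M(T_1\cup T_2).
\end{equation}

\subsection{Estimation of the moments}
The \emph{weight} of a polynomial $Q=\sum_Tc_Ty^T$ is $\|Q\|=\sum_T|c_T|$.
Products are reduced by $y_a^2=y_a$. Thus $\|QQ'\|\le\|Q\|\,\|Q'\|$, and
$|Q|\le\|Q\|$ on the cube. Throughout, $c$ and $C$ are positive absolute
constants whose values may change.

\begin{lem}\label{moments}
Let $m\in\cM(d,s)$ and $0<\eta\le1$.
\begin{enumerate}
\item[(a)] If $\|Q\|\le A$ with $A\ge1$, and $0<\beta<1$, then $\int Q\,dV$ can be
estimated within $\eta$, with probability at least $1-\beta$, from
$CA^2\eta^{-2}\log(2/\beta)$ runs.
\item[(b)] If $1\le t\le d$, all the $M(T)$ with $|T|\le t$ can be estimated
simultaneously within $\eta$, with probability at least $3/4$, from a fixed design
of size $C\eta^{-2}\,t\,d^{\lceil t/2\rceil}\log d$.
\end{enumerate}
\end{lem}

Given a positive measure $\widehat V$, we estimate $S_v$ by
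$\widehat S_v=\widehat V_v/\sum_{w\neq\emptyset}\widehat V_w$. Since
$\Var(m)\ge1/2$, the triangle inequality gives
\begin{equation}\label{normalise}
\sum_{v\neq\emptyset}|\widehat S_v-S_v|\le4\|\widehat V-V\|_1
\qquad\text{whenever }\|\widehat V-V\|_1<\tfrac12 .
\end{equation}

\section{Theoretical results: the number of runs}\label{results}

\subsection{Notations}
Let $z\in\cY\subseteq\{0,1\}^d$. A polynomial \emph{isolates} $z$ in $\cY$ if it
equals $1$ at $z$ and $0$ at the other points of $\cY$. Let $\Lambda(s)$ be the
smallest number such that, in every dimension, every point of every set of at most
$s$ points is isolated by a real polynomial of weight at most $\Lambda(s)$. Set
\[
W(s)=s^{\,3+3\log_2\log_2s}.
\]

\subsection{Lower and upper bounds}

\begin{theo}\label{thfix}
Let $t=\lfloor\log_2s\rfloor+1$, $d\ge t+5$ and $0<\rho<1$. Then
\[
\frac13\binom dt^{1/2}\le\nfix\le
C\rho^{-2}s^2\,W(2s+1)^2\;t\,d^{\lceil t/2\rceil}\log d .
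\]
\end{theo}

\begin{theo}\label{thseq}
Let $0<\rho<1$.
\begin{enumerate}
\item[(a)] If $s\ge24$ and $d\ge4^{\sqrt{\log_2s}}+4$, then
\[
\nseq\ge s^2\exp\big(-C\sqrt{\log s}\big).
\]
The same number of runs is needed to estimate one suitable index, known in
advance, within $1/10$ with probability $3/4$.
\item[(b)] If $d\ge s+4$, then $\nseq\ge c\,\Lambda(s)/\sqrt{s\log s}$.
\item[(c)] For all $d,s\ge2$,
$\ \nseq\le C\rho^{-2}s^8\,\Lambda(4s+4)^6\,d\log(ds)$.
\end{enumerate}
\end{theo}

\begin{theo}\label{thiso}
Let $s\ge2$ and let $\cY\subseteq\{0,1\}^d$ have at most $s$ points. Every
$z\in\cY$ is isolated in $\cY$ by a polynomial with integer coefficients, of
degree at most $\log_2s$ and of weight at most $W(s)$. In particular
$\Lambda(s)\le W(s)$.
\end{theo}

Let us make a few comments.
\begin{itemize}
\item By \eqref{plugin}, a metamodel with squared error $Cds/n$ would give all the
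indices after $O(ds)$ runs. Theorem~\ref{thseq}(a) excludes this, since it allows
$d=s^{o(1)}$. There is no conflict with \eqref{HTrate}: we put no bound on the
Hilbert norms, and the result shows that such a bound cannot simply be dropped.
\item For fixed $\rho$, and fixed $s$ with $t$ even, Theorem~\ref{thfix} gives the
order $d^{t/2}$ up to a factor $\log d$. For odd $t$, a further factor $\sqrt d$
separates the two bounds.
\item The dependence on $d$ in Theorem~\ref{thseq}(c) is optimal up to the
logarithm. The $2^d-1$ functions $\prod_{a\in v}\operatorname{sign}(x_a-\frac12)$
have distinct supports, and a run carries at most $1/2$ nat of information about
$v$. Fano's lemma gives $\nseq\ge cd$.
\item The upper bounds hold, with the same proofs, for any known product
distribution of the inputs and any noise variance at most $1$. They count runs,
not arithmetic operations.
\end{itemize}

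Theorem~\ref{thiso} has two consequences that do not involve statistics.

\begin{corr}\label{corcomb}
Let $s\ge2$.
\begin{enumerate}
\item[(a)] Let $F_1,\ldots,F_d$ be sets whose union consists of at most $s-1$
non-empty Venn regions. The indicator of the union is an integer combination of
indicators of intersections of at most $\log_2s$ of the sets, with absolute
coefficients summing to at most $W(s)$.
\item[(b)] The M\"obius function of a lattice $L$ with $s$ elements satisfies
$|\mu_L(\hat0,\hat1)|\le W(s)$.
\end{enumerate}
\end{corr}

\subsection{Rates}

\begin{corr}\label{corrates}
Fix $0<\rho<1$.
\begin{enumerate}
\item[(a)] If $s\to\infty$ and $\log d/\log\log s\to\infty$, then
$\nfix=d^{(1/2+o(1))\log_2s}$.
\item[(b)] If $d=s\to\infty$, then $\nfix=s^{(1/2+o(1))\log_2s}$, whereas
$s^{2-o(1)}\le\nseq\le s^{O(\log\log s)}$.
\item[(c)] The number $\nseq$ is bounded by a polynomial in $(d,s)$ if and only if
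$\Lambda(s)$ is bounded by a polynomial in $s$.
\end{enumerate}
\end{corr}

This follows from the three theorems and from $\binom dt\ge(d/t)^t$. The worst
case in the definition of $\Lambda(s)$ occurs at $z=0$. Indeed, one may multiply by
$\prod_{a:z_a=1}y_a$ and then work with the remaining coordinates. Thus
$\Lambda(s)-1$ is the worst weight of an optimal inclusion--exclusion formula with
real coefficients for $s-1$ regions. We leave open whether it is polynomial.

\section{Calculation of the estimators}\label{calc}

\subsection{Fixed design}\label{calcfix}
Let $t=\lfloor\log_2s\rfloor+1$ and $\eta=\rho/\big(8(2s+1)W(2s+1)\big)$. Compute
the estimates $\widehat M(T)$, $|T|\le t$, of Lemma~\ref{moments}(b). Take for
$\widehat V$ a positive measure, with at most $s$ atoms besides the point that
represents $v=\emptyset$, whose moments of order at most $t$ are within $\eta$ of
the $\widehat M(T)$. If there is none, the output is arbitrary.

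\subsection{Sequential design}\label{calcseq}
We grow a list of prefixes one coordinate at a time, as in~\cite{KM}. The list is
pruned with a Gram matrix, which prevents errors from accumulating. Set
\[
\bar s=s+1,\qquad \Lambda=\Lambda(4\bar s),\qquad
\eta=\frac{\rho}{56\,\bar s^{\,2}\Lambda}.
\]
Let $\cZ_0$ consist of the empty word. For $i=1,\ldots,d$, proceed as follows.
\begin{enumerate}
\item Let $\mathcal C=\cZ_{i-1}\times\{0,1\}$. For each $z\in\mathcal C$, choose a
polynomial $Q_z$ in $y_1,\ldots,y_i$, of weight at most $\Lambda$, that isolates
$z$ in $\mathcal C$.
\item Estimate each entry of $\Gamma=\big(\int Q_zQ_{z'}\,dV\big)_{z,z'\in\mathcal C}$
within $\eta/(4\bar s)$. Call the result $\widehat\Gamma$.
\item Discard $z$ if there is $u\in\mathbb R^{\mathcal C}$ with $u_z=1$,
$\|u\|_2^2\le2$ and $u^\top\widehat\Gamma u\le2\eta$. The remaining words form
$\cZ_i$. If $|\cZ_i|>2\bar s$, stop with an arbitrary output.
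\end{enumerate}
Finally, for each $z\in\cZ_d$, estimate $\int Q_z\,dV$ within $\eta$, with the
polynomials of the last step. Let $\widehat V(z)$ be the positive part of this
estimate, and set $\widehat V=0$ outside $\cZ_d$. Each estimate is obtained from
Lemma~\ref{moments}(a), with new runs and $\beta=1/(72\bar s^{\,2}d)$.

\section{Sketch of the proofs}\label{sketch}

For the lower bounds we draw the Hoeffding terms as independent Gaussian
trigonometric polynomials. Their variances are given by the positive part, or by
the negative part, of a signed measure on the cube. The two models have disjoint
supports, and their covariances differ only through the moments of that measure.

For a fixed design, we take the parity measure on a hidden subcube of dimension
$t$, a classical way of matching moments. A pair of runs is informative
essentially when its two points differ on the $t$ hidden coordinates and nowhere
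else. There are $\binom dt$ possibilities and only $n^2$ pairs.

A sequential design may search for the hidden coordinates, so we need a measure
whose moments are all small. The M\"obius function of the lattice of subspaces,
used in \cite{GMPST} and \cite{Stanley}, has moments of relative size
$s^{-2+o(1)}$. The statistical step is to show that moments of size $\delta$ cost
nearly $1/\delta$ runs, even when the points are chosen sequentially.

For Theorem~\ref{thiso}, we expand the indicator of the origin according to the
first non-zero coordinate, and we iterate. Each step halves the number of points,
so the depth is at most $\log_2s$. The new ingredient is the order of the
coordinates. For every future depth $k$ we keep a short list of coordinates, and
each step divides by $s^{1/k}$ the number of points that vanish on this list. The
lists are filled greedily, in the manner of Kleitman and Winston~\cite{KW}. The
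$k$-th step then has about $s^{1/k}$ branches, and
$\prod_{k\le\log_2s}s^{1/k}=s^{O(\log\log s)}$.

\section{Proofs}\label{proofs}

The lemmas used for the lower bounds are stated in Section~\ref{intermediate}.
They are proved, together with Lemma~\ref{moments}, in
Section~\ref{prooflemmas}.

\subsection{Proof of Theorem~\ref{thiso}}
Let $r=\lfloor\log_2s\rfloor$ and $b_k=s^{1/k}$ for $1\le k\le r$. We first treat
the case $z=0$.

A \emph{state of level} $j\in\{0,\ldots,r\}$ consists of a set $A\subseteq[d]$, a
set $\mathcal U\subseteq\{0,1\}^d$, and sets
$A\supseteq G_{j+1}\supseteq\cdots\supseteq G_r$, such that:
\begin{enumerate}
\item[(i)] no point of $\mathcal U$ vanishes on $A$, and $|\mathcal U|+1\le s2^{-j}$;
\item[(ii)] for $j<k\le r$, we have $|G_k|\le jrb_k$, and fewer than $sb_k^{-j}$
points of $\mathcal U$ vanish on $G_k$.
\end{enumerate}
Here a point vanishes on a set if all its coordinates in that set are zero.

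\medskip\noindent\underline{Claim.}
For every state there is an integer polynomial $Q$ in the variables of $A$, with
$Q(0)=1$ and $Q=0$ on $\mathcal U$, such that
\[
\deg Q\le h:=\lfloor\log_2(|\mathcal U|+1)\rfloor,\qquad
\|Q\|\le(2r^2)^h\prod_{k=j+1}^rb_k .
\]
We argue by induction on $|\mathcal U|$. If $\mathcal U$ is empty, take $Q=1$.
Otherwise (i) implies $j<r$, and we distinguish two cases.

\medskip\noindent\underline{Case 1:} some $a\in A$ has $y_a=1$ for at least
$(|\mathcal U|+1)/2$ points of $\mathcal U$.

Delete these points from $\mathcal U$, and delete $a$ from $A$ and from each
$G_k$. This is a state of the same level, in which $|\mathcal U|+1$ has been at
least halved. If $Q'$ is its polynomial, then $Q=(1-y_a)Q'$ is suitable.

\medskip\noindent\underline{Case 2:} every $a\in A$ has $y_a=1$ for fewer than
$(|\mathcal U|+1)/2$ points of $\mathcal U$.

We enlarge the sets $G_k$ in the order $k=r,r-1,\ldots,j+1$. If $k<r$, first add to
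$G_k$ the enlarged set $G_{k+1}$. Then, as long as some $a\in A$ equals $1$ on at
least $sb_k^{-j-1}$ of the points of $\mathcal U$ that vanish on $G_k$, add such an
$a$ to $G_k$. By (ii) this happens fewer than $b_k$ times. In total $G_k$ gains at
most $\sum_{k'\ge k}b_{k'}\le rb_k$ elements. The enlarged sets are nested, and for
$j<k\le r$ they satisfy $|G_k|\le(j+1)rb_k$ and
\begin{equation}\label{greedy}
\#\{y\in\mathcal U:\ y_a=1,\ y\text{ vanishes on }G_k\}<sb_k^{-j-1}
\qquad\text{for all }a\in A .
\end{equation}
For $k=j+1$ the right-hand side equals $1$. By (i), no point of $\mathcal U$
vanishes on $G_{j+1}$.

Order $G_{j+1}$ so that every $G_k$ is an initial segment. Call $a\in G_{j+1}$
\emph{active} if it is the first non-zero coordinate, in this order, of some point
of $\mathcal U$. For active $a$, let $A_a$ be the set of its predecessors and
\[
\mathcal U_a=\{y\in\mathcal U:\ y_a=1,\ y\text{ does not vanish on }A_a\}.
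\]
We check that $A_a$, $\mathcal U_a$ and the sets $G_k\cap A_a$, $k\ge j+2$, form a
state of level $j+1$. Since $a$ is active,
\[
|\mathcal U_a|+1\le\#\{y\in\mathcal U:y_a=1\}<(|\mathcal U|+1)/2,
\]
which gives (i). The bound on the cardinalities in (ii) has been obtained above. If
$a\in G_k$, then $G_k\cap A_a=A_a$, and no point of $\mathcal U_a$ vanishes on this
set. If $a\notin G_k$, then $G_k\subseteq A_a$ and \eqref{greedy} applies. Hence
(ii) holds.

Let $Q_a$ be the polynomial of this state, and set
\[
Q=1-\sum_{a\text{ active}}y_aQ_a .
\]
Clearly $Q(0)=1$. Let $y\in\mathcal U$ have its first non-zero coordinate at $a$.
The terms before $a$ vanish at $y$. The term $a$ equals $Q_a(0)=1$. For a later
active $a'$ with $y_{a'}=1$, we have $y\in\mathcal U_{a'}$, so this term vanishes
too. Thus $Q(y)=0$. Finally $\deg Q\le h$, and $|G_{j+1}|\le r^2b_{j+1}$ gives
\[
\|Q\|\le1+r^2b_{j+1}(2r^2)^{h-1}\prod_{k=j+2}^rb_k\le(2r^2)^h\prod_{k=j+1}^rb_k .
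\]
The claim is proved.

\medskip
Apply it at level $0$, with $A=[d]$, $\mathcal U=\cY\setminus\{0\}$ and all the
$G_k$ empty. We obtain degree at most $r$ and weight at most $(2r^2)^rs^{1+\log r}$.
For a general $z$, replace $y_a$ by $1-y_a$ wherever $z_a=1$. This preserves the
degree and multiplies the weight by at most $2^r$. It remains to note that
$(4r^2)^rs^{1+\log r}\le s^{3+3\log_2r}\le W(s)$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{corcomb}}
For (a), let $\cY$ consist of $0$ and the membership vectors of the regions. If $Q$
isolates $0$, then $1-Q$ is the required formula.

For (b), represent $x\in L$ by $y(x)=(\mathbf 1_{a\le x})_{a\in L}$. For
$T\subseteq L$,
\[
\sum_x\mu_L(x,\hat1)\,y(x)^T=\sum_{x\ge\bigvee T}\mu_L(x,\hat1)\in\{0,1\}.
\]
If $Q$ isolates $y(\hat0)$, it follows that
$|\mu_L(\hat0,\hat1)|=|\sum_x\mu_L(x,\hat1)Q(y(x))|\le\|Q\|$. \hfill$\Box$

\subsection{Proof of the upper bounds in Theorems~\ref{thfix} and~\ref{thseq}}

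\noindent\underline{Fixed design.}
We use the estimator of Section~\ref{calcfix}, on the event of
Lemma~\ref{moments}(b). The measure $V$ satisfies the constraints, so $\widehat V$
exists. The moments of $\widehat V-V$ of order at most $t$ are bounded by $2\eta$.
The union $\cY$ of the two supports has at most $2s+1$ points, and
$\lfloor\log_2(2s+1)\rfloor=t$. For $z\in\cY$, the polynomial $Q$ of
Theorem~\ref{thiso} gives
\[
|\widehat V(z)-V(z)|=\Big|\int Q\,d(\widehat V-V)\Big|\le2\eta\,W(2s+1).
\]
Hence $\|\widehat V-V\|_1\le\rho/4$. We conclude with \eqref{normalise} and the size
of the design in Lemma~\ref{moments}(b).

\medskip\noindent\underline{Sequential design.}
The algorithm of Section~\ref{calcseq} computes at most $18\bar s^{\,2}d$
estimates. With probability at least $3/4$ they all have the required accuracy, and
we work on this event. Then $\|\widehat\Gamma-\Gamma\|_{\mathrm{op}}\le\eta$ at
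every step.

The matrix $\Gamma$ is positive semidefinite, of rank at most $\bar s$. Let $\Pi$ be
the orthogonal projector onto its range. Its trace is at most $\bar s$, so at most
$2\bar s$ words satisfy $\Pi_{zz}>1/2$. For any other word, the vector
$u=(I-\Pi)e_z/(1-\Pi_{zz})$ satisfies $u_z=1$, $\|u\|_2^2\le2$ and $\Gamma u=0$.
This word is therefore discarded, and the algorithm does not stop early.

Conversely, suppose that $z$ is discarded because of a vector $u$. The polynomial
$\sum_{z'}u_{z'}Q_{z'}$ equals $1$ at every point with prefix $z$. Consequently
\[
V\{y:\ y\text{ has prefix }z\}\le\int\Big(\sum_{z'}u_{z'}Q_{z'}\Big)^2dV
=u^\top\Gamma u\le4\eta .
\]
Every atom outside $\cZ_d$ has a discarded prefix, so these atoms have total mass
at most $4\bar s\eta$. For $z\in\cZ_d$, we deduce that
$|\int Q_z\,dV-V(z)|\le4\bar s\eta\Lambda$. Therefore
\[
\|\widehat V-V\|_1\le2\bar s(\eta+4\bar s\eta\Lambda)+4\bar s\eta
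\le14\bar s^{\,2}\Lambda\eta=\rho/4,
\]
and \eqref{normalise} applies. By Lemma~\ref{moments}(a) with $A=\Lambda^2$, each
estimate costs at most $C\Lambda^4\bar s^{\,2}\eta^{-2}\log(ds)$ runs. The total is
the bound of Theorem~\ref{thseq}(c). \hfill$\Box$

\subsection{Intermediate lemmas}\label{intermediate}
For an integer $D\ge2$, consider the centred Fej\'er kernel
\[
\kappa(x)=\frac1{D(D+1)}\Big|\sum_{j=0}^De^{2\pi ijx}\Big|^2-\frac1D
=\sum_{0<|j|\le D}\frac{D+1-|j|}{D(D+1)}\,e^{2\pi ijx}.
\]
Its coefficients are positive, sum to $1$, and are at most $1/(D+1)$. Thus
\begin{equation}\label{kappa}
\kappa(0)=1,\qquad-\frac1D\le\kappa\le1,\qquad\int_0^1\kappa=0,\qquad
\int_0^1\kappa^2\le\frac1{D+1}.
\end{equation}
For two points $\gx,\gx'$, write $\kappa_a=\kappa(x_a-x_a')$. Let $g_v$,
$v\neq\emptyset$, be independent centred Gaussian fields with covariances
$\prod_{a\in v}\kappa_a$. Each $g_v$ is a trigonometric polynomial with zero
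integral in each of its variables. Given non-negative numbers $\theta_v$, we call
\emph{prior $\theta$} the law of $m=\sum_v\sqrt{\theta_v}\,g_v$. This sum is the
Hoeffding decomposition of $m$.

\begin{lem}\label{prior}
Suppose that $\theta$ charges at most $s$ groups, each with at least $5$ elements,
and that $|\sum_v\theta_v-1|\le1/100$. Under the prior $\theta$,
\[
\E\Big(\sum_v|V_v-\theta_v|\Big)^2\le2.1\,(D+1)^{-5}
\qquad\text{and}\qquad\mathbb P\big(m\notin\cM(d,s)\big)\le\frac1{20}.
\]
\end{lem}

\begin{lem}\label{test}
Let $\theta^+$ and $\theta^-$ satisfy the assumptions of Lemma~\ref{prior} and have
disjoint supports. Consider a design for which some estimator satisfies
\eqref{goal} with $\rho<1$. Then the laws $P_+$ and $P_-$ of the data under the two
priors satisfy $\mathrm{TV}(P_+,P_-)\ge1/3$.
\end{lem}

\begin{lem}\label{adaptive}
Let $K+\Delta$ and $K-\Delta$ be covariance kernels. Suppose that
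$|\Delta|\le\delta$, and that each $\Delta(\cdot,\gx')$ is a trigonometric
polynomial in the first $q\ge2$ variables, of degree at most $q$ in each. For a
sequential design with $n\le1/(2\delta)$ runs, let $P_\pm$ be the laws of the data
when $m$ is centred Gaussian with covariance $K\pm\Delta$. Then
\[
\mathrm{TV}(P_+,P_-)\le Cn\delta\sqrt{q\log q}.
\]
\end{lem}

\subsection{Proof of the lower bound in Theorem~\ref{thfix}}
Take $D=2$. For $B\subseteq[d]$ with $|B|=t$, let $\theta_B^+$ (respectively
$\theta_B^-$) be uniform on the groups $[d]\setminus J$, where $J\subseteq B$ has
even (respectively odd) cardinality. Each charges $2^{t-1}\le s$ groups, with at
least $d-t\ge5$ elements. The difference of the two covariance kernels is
\[
\Delta_B=2^{1-t}\prod_{a\notin B}\kappa_a\prod_{a\in B}(\kappa_a-1).
\]
By convexity, $x^2+(1-x)^2/3\le1$ on $[-1/2,1]$. For every pair of points we thus
have
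\[
\sum_{|B|=t}\Delta_B^2\le4^{1-t}\,3^t\prod_{a=1}^d
\Big(\kappa_a^2+\frac{(1-\kappa_a)^2}3\Big)\le4 .
\]
Given a fixed design, we can therefore choose $B$ such that the matrix
$\mathbf D=(\Delta_B(\gX_i,\gX_j))_{i,j}$ satisfies
$\E\|\mathbf D\|_F^2\le4n^2/\binom dt$, the expectation being over the design.

Conditionally on the design, the responses are centred Gaussian with covariance
matrices $\Sigma_\pm\succeq I$, and $\Sigma_+-\Sigma_-=\mathbf D$. The sum of the
two Kullback--Leibler divergences equals
\[
\tfrac12\operatorname{tr}\big(\Sigma_+^{-1}\mathbf D\,\Sigma_-^{-1}\mathbf D\big)
\le\tfrac12\|\mathbf D\|_F^2 .
\]
Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le n\binom dt^{-1/2}$, and
Lemma~\ref{test} concludes. \hfill$\Box$

\subsection{Proof of the lower bounds in Theorem~\ref{thseq}}
Both bounds are consequences of the next statement.

\begin{prop}\label{general}
Let $\mu$ be a signed measure on $\{0,1\}^p$, $p\ge1$, with at most $s$ atoms and
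$\|\mu\|_1=1$. Suppose that $|\int y^Td\mu|\le\delta$ for all $T\subseteq[p]$. If
$d\ge q:=p+5$, then
\[
\nseq\ge\frac c{\delta\sqrt{q\log q}} .
\]
If moreover $|\mu(0)|\ge1/5$, as many runs are needed to estimate $S_{[q]}$ within
$1/10$ with probability $3/4$.
\end{prop}

\noindent\underline{Proof.}
We may assume $\delta\le1/100$, since $c$ can be decreased. Take $D=q$. To
$y\in\{0,1\}^p$ associate the group
$v(y)=\{a\le p:y_a=0\}\cup\{p+1,\ldots,q\}$, and set
\[
\theta^\pm_{v(y)}=|\mu(y)|\pm\mu(y).
\]
These two families have disjoint supports. Their sums differ from $1$ by at most
$\delta$, as is seen by taking $T=\emptyset$. They therefore satisfy the assumptions
of Lemma~\ref{prior}. The covariance kernels are $K\pm\Delta$, with
\[
\Delta=\Phi(\kappa_1,\ldots,\kappa_p)\prod_{a=p+1}^q\kappa_a,\qquad
\Phi(u)=\sum_y\mu(y)\prod_{a:\,y_a=0}u_a .
\]
At the vertex of $\{0,1\}^p$ whose zero set is $T$, the multilinear function $\Phi$
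equals $\int y^Td\mu$. Multilinear interpolation and \eqref{kappa} yield
\[
|\Delta|\le\delta\prod_{a=1}^p\big(|\kappa_a|+|1-\kappa_a|\big)
\le\delta\,(1+2/q)^p\le e^2\delta .
\]
If $n>1/(2e^2\delta)$ there is nothing to prove. Otherwise Lemmas~\ref{test}
and~\ref{adaptive} give the first assertion.

For the second, note that $v(0)=[q]$. Under one prior $S_{[q]}=0$. Under the other,
$\theta_{[q]}\ge2/5$. Since $D\ge6$, Lemma~\ref{prior} and Markov's inequality show
that $\sum_v|V_v-\theta_v|\le1/10$ with probability at least $19/20$. In that case
$S_{[q]}\ge0.3/1.11>1/5$. An estimator with accuracy $1/10$ on $\cM(d,s)$ thus
identifies each prior with probability at least
$\frac34\cdot\frac9{10}>\frac23$. Again $\mathrm{TV}(P_+,P_-)\ge1/3$, and we
conclude as before. \hfill$\Box$

\medskip\noindent\underline{Proof of Theorem~\ref{thseq}(a).}
Let $\ell=\lfloor2\sqrt{\log_2(s/12)}\rfloor\ge2$. Index $p=2^\ell-1$ coordinates by
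the non-zero vectors of $\mathbb F_2^\ell$, so that $p+5\le d$. Represent a subspace
$U$ by the indicator $y_U$ of $U\setminus\{0\}$. If $U$ has codimension $k$, set
\[
\mu(y_U)=\frac{(-1)^k\,2^{\binom k2}}Z,\qquad Z=\prod_{i=0}^{\ell-1}(1+2^i).
\]
The Gaussian binomial coefficient ${j\brack k}$ counts the subspaces of codimension
$k$ that contain a given subspace of codimension $j$. It satisfies
\[
\sum_{k=0}^j{j\brack k}2^{\binom k2}x^k=\prod_{i=0}^{j-1}(1+2^ix),
\qquad{j\brack k}\le4\cdot2^{k(j-k)} .
\]
With $j=\ell$ and $x=1$ we get $\|\mu\|_1=1$. With $x=-1$, and $j$ equal to the
codimension of the span of $T$, we get
\[
\int y^Td\mu=Z^{-1}\,\mathbf 1\{T\text{ spans }\mathbb F_2^\ell\}.
\]
The number of atoms is at most
$4\cdot2^{\ell^2/4}\sum_k2^{-(k-\ell/2)^2}\le12\cdot2^{\ell^2/4}\le s$. Moreover
\[
2^{\binom\ell2}\le Z\le2^{\binom\ell2}\prod_{i\ge0}(1+2^{-i})\le5\cdot2^{\binom\ell2},
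\]
so that $|\mu(0)|\ge1/5$. Apply Proposition~\ref{general} with
$\delta=2^{-\binom\ell2}$. The result follows, because
$\binom\ell2\ge2\log_2s-C\sqrt{\log s}$ and $\log q\le C\sqrt{\log s}$.
\hfill$\Box$

\medskip\noindent\underline{Proof of Theorem~\ref{thseq}(b).}
Any $s$ distinct points of a cube are separated by at most $s-1$ coordinates. A
polynomial that isolates a point after projection on these coordinates also
isolates it before projection. Hence $\Lambda(s)$ is attained by some
$z\in\cY\subseteq\{0,1\}^p$ with $p\le s-1$. By linear programming duality,
\[
\Lambda(s)=\max\Big\{\mu(z):\ \mu\in\mathbb R^{\cY},\
\Big|\int y^Td\mu\Big|\le1\text{ for all }T\Big\}.
\]
A maximiser has $\|\mu\|_1\ge\Lambda(s)$. After normalisation it satisfies the
assumptions of Proposition~\ref{general}, with $\delta=1/\Lambda(s)$ and
$q\le s+4$. \hfill$\Box$

\subsection{Proofs of the lemmas}\label{prooflemmas}

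\subsubsection*{Proof of Lemma~\ref{moments}}
Consider the product of two runs at $\gX^{T_1}$ and $\gX^{T_2}$, with independent
errors and $T_1\cap T_2=\emptyset$. By \eqref{pf} its mean is $M(T_1\cup T_2)$. By
the Cauchy--Schwarz inequality its second moment is at most $(4+3^{1/4})^4$. Recall
that the median of means estimates a mean within $\eta$, with probability
$1-\beta$, from $CA^2\eta^{-2}\log(2/\beta)$ independent copies of variance at most
$CA^2$.

For (a), draw $T$ with probability $|c_T|/\|Q\|$, take $T_1=T$ and $T_2=\emptyset$,
and multiply the product by $\|Q\|\operatorname{sign}(c_T)$.

For (b), we split each $T$ into two halves, as in \cite{Owen}. One replicate consists
of two runs at every $\gX^{T_1}$ with $|T_1|\le\lceil t/2\rceil$, that is, at most
$Cd^{\lceil t/2\rceil}$ runs. It provides an unbiased product for every $T$ with
$|T|\le t$. Take $\beta=(d+1)^{-t}/4$ and use a union bound. \hfill$\Box$

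\subsubsection*{Proof of Lemma~\ref{prior}}
The variable $\|g_v\|_2^2$ has mean $1$. Its variance is
$2(\int\kappa^2)^{|v|}\le2(D+1)^{-5}$. Minkowski's inequality gives the first bound.
It follows that
\[
\mathbb P\big(\Var(m)<\tfrac12\big)\le\frac{2.1\cdot3^{-5}}{0.49^2}<0.037 .
\]
Each $m(\gx)$ is Gaussian with variance at most $1.01$. Hence
$\mathbb P(\|m\|_4>4)\le3(1.01)^2/256<0.013$. \hfill$\Box$

\subsubsection*{Proof of Lemma~\ref{test}}
The vectors of Sobol indices under the two priors are probability vectors with
disjoint supports, so they are at distance $2$ in $\ell^1$. As $\rho<1$, the
estimator identifies each prior with probability at least
$\frac34\cdot\frac{19}{20}>\frac23$. \hfill$\Box$

\subsubsection*{Proof of Lemma~\ref{adaptive}}
We condition on the internal randomisation of the design, so that $\gX_i$ is a
function of $Y_1,\ldots,Y_{i-1}$. Let $P_0$ be the law of the data when $m$ has
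covariance $K$. Set
\[
\Sigma=I+\big(K(\gX_i,\gX_j)\big)_{i,j}=LL^\top,\qquad
\mathbf D=\big(\Delta(\gX_i,\gX_j)\big)_{i,j},
\]
where $L$ is the lower triangular Cholesky factor. Note that
$\|L^{-1}\|_{\mathrm{op}}\le1$.

A value of $Y=(Y_1,\ldots,Y_n)$ determines the design points. Integrating over $m$,
we see that the densities $p_0$ and $p_\pm$ at $Y$ are the centred Gaussian
densities with covariances $\Sigma$ and $\Sigma\pm\mathbf D$, evaluated at $Y$. Under
$P_0$, the coordinates of $\xi=L^{-1}Y$ are the standardised innovations. Thus
$\xi_i$ is $\mathcal N(0,1)$ conditionally on $Y_1,\ldots,Y_{i-1}$.

The matrix $R=L^{-1}\mathbf DL^{-\top}$ satisfies
$\|R\|_{\mathrm{op}}\le n\delta\le1/2$. A direct calculation gives
\begin{equation}\label{threepoint}
\log\frac{p_0}{p_+}+\log\frac{p_0}{p_-}
=\xi^\top R^2(I-R^2)^{-1}\xi+\frac12\log\det(I-R^2)\le\frac43\|R\xi\|_2^2 .
\end{equation}
Define $h(\gx)=L^{-1}\big(\Delta(\gx,\gX_j)\big)_{j\le n}$ and
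$H(\gx)=\sum_ih_i(\gx)\xi_i$. Then
\begin{equation}\label{supH}
\|R\xi\|_2^2\le\|\mathbf DL^{-\top}\xi\|_2^2=\sum_{j=1}^nH(\gX_j)^2
\le n\|H\|_\infty^2 .
\end{equation}

Fix $\gx$. Since $L$ is lower triangular, $h_i(\gx)$ depends only on
$\gX_1,\ldots,\gX_i$, hence only on $Y_1,\ldots,Y_{i-1}$. Also
$\sum_ih_i(\gx)^2\le n\delta^2$. The exponential martingale gives
$\E_0e^{\lambda H(\gx)}\le e^{\lambda^2n\delta^2/2}$ for every real $\lambda$.
Integrating against a Gaussian distribution in $\lambda$, we obtain
\[
\E_0\exp\Big(\frac{H(\gx)^2}{4n\delta^2}\Big)\le\sqrt2 .
\]
Now $H$ is a trigonometric polynomial in $q$ variables, of degree at most $q$ in
each. Bernstein's inequality gives $\|\partial_aH\|_\infty\le2\pi q\|H\|_\infty$. If
$\mathcal G$ is the regular grid with $7q^2$ points on each axis, it follows that
$\|H\|_\infty\le2\max_{\mathcal G}|H|$. By Jensen's inequality,
\[
\E_0\|H\|_\infty^2\le16\,n\delta^2\log\big(\sqrt2\,|\mathcal G|\big)
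\le Cn\delta^2q\log q .
\]
Together with \eqref{threepoint} and \eqref{supH}, this shows that
\[
\mathrm{KL}(P_0,P_+)+\mathrm{KL}(P_0,P_-)\le Cn^2\delta^2q\log q .
\]
Pinsker's inequality and the triangle inequality end the proof. \hfill$\Box$

\end{document}
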